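\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\df}{\mathrm{diff}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tod}{\xrightarrow{\mathcal D}}

\title{A short proof of the limiting distribution of the\\ generalized edge-count statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized edge-count test compares two samples through a similarity graph on the pooled observations. Zhu and Chen gave five conditions on the graph, covering sparse and dense cases, under which its statistic has a $\chi^2_2$ permutation limit. Their argument applies Stein's method to independent labels and then conditions on the sample sizes. We give a short, self-contained proof that works directly under the permutation null distribution and uses only the method of moments, the Cauchy--Schwarz inequality and elementary linear algebra. It needs just two of the five conditions.
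\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples, and suppose that we wish to test whether they have the same distribution. A graph-based test joins similar observations by edges and asks whether the numbers of edges inside the two samples are unusual. To calibrate such a test without resampling, one needs the limiting law of these counts when the sample labels are permuted.

\subsection{A review of the edge-count statistics}

Number the pooled observations $1,\dots,N$, where $N=m+n$, and let $G$ be the edge set of a simple undirected graph on them. Put $x_i=1$ if observation $i$ belongs to the first sample and $x_i=0$ otherwise. The within-sample edge counts are
\[
R_1=\sum_{\{i,j\}\in G}x_ix_j,\qquad R_2=\sum_{\{i,j\}\in G}(1-x_i)(1-x_j).
\]
Under the \emph{permutation null distribution}, $G$ is fixed and $x$ is uniform on the $0$--$1$ vectors with $m$ ones. All expectations and limits in law below refer to this distribution.

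The test of \citet{FR} is based on $R_1+R_2$. The generalized edge-count statistic of \citet{CF} is
\[
S=(R-\E R)^T\,\Var(R)^{-1}(R-\E R),\qquad R=(R_1,R_2)^T.
\]
The weighted and max-type tests \citep{CCS,CC} use
\[
R_w=\frac{n-1}{N-2}R_1+\frac{m-1}{N-2}R_2,\qquad R_\df=R_1-R_2 .
\]
We write $Z_w$ and $Z_\df$ for these two variables standardized to mean $0$ and variance $1$.

\subsection{Existing proofs and related results}

\citet[Theorem 1]{ZC} obtained the $\chi_2^2$ limit of $S$ for a much larger class of graphs than \citet{CF} and \citet{CC}. We know of no other proof of their theorem. They replace the labels by independent ones and apply Stein's method for local dependence to a three-dimensional vector. The Stein bound is controlled by eight estimates, proved in a supplement, which lead to ten limits that are checked in turn. They return to the permutation null distribution by conditioning on $\sum_i x_i=m$. This last step is delicate, since the event has probability of order $N^{-1/2}$ and joint weak convergence does not by itself determine the conditional limit.

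For independent labels much is known. \citet{dJ} proved normality of quadratic forms under an eigenvalue condition, and \citet[Lemma S14]{TLSD} treat sums of linear and bilinear terms under a condition of the same kind. \citet{BDM} showed, by comparing moments, that a four-cycle condition governs normality of the number of monochromatic edges in a uniform coloring with a fixed number of colors. \citet{Ath} characterize normality of $R_1+R_2$ for biased independent labels. These limit theorems do not fix the sample sizes, so a proof built on them would also need a transfer to the permutation null distribution.

The method of moments needs no such transfer. It was applied to double-indexed permutation statistics by \citet{Dan}, \citet{Blo} and \citet{PMS}, and to vectors of them by \citet{LZC}, whose conditions involve the largest absolute row sums of the arrays. Zhu and Chen examined this route and report that the result of \citet{PMS} leads to stronger conditions than theirs.

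\subsection{Our contribution}

We show that the method of moments gives the whole theorem, with very little computation. The proof rests on one exact identity, \eqref{eq:key} below, which writes a moment as a fixed number of terms, each a convergent coefficient times a sum over \emph{unrestricted} indices. Once the adjacency matrix is centered, such a sum is exactly zero if some index occurs only once. It tends to zero, by Cauchy--Schwarz, if some index occurs three or more times. The remaining terms are pairings, and they give the Gaussian moments. In particular, the dependence among the labels is never estimated. We only use that they are exchangeable and that any fixed number of them are independent in the limit. No formula for $\Var(R)$ is needed either.

The ingredients are classical. Removing unrepeated indices by centering goes back to the treatment of linear permutation statistics by \citet{WW} and \citet{Hoe}. The coefficients in \eqref{eq:key} are the polykays of \citet{Tuk}, in the partition form of \citet{Spe}. The centered matrix is the $\mathcal U$-centered matrix of \citet{SR}; a similar centering of permutation statistics appears in \citet{ZBCL}. The repeated use of Cauchy--Schwarz is a case of the inequality of \citet{Fin}, and the count of pairings is the usual one for Gaussian quadratic forms. Our contribution is to combine them into a short proof, and we derive what we need from each.

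Section \ref{sec:main} states the theorem, Section \ref{sec:disc} discusses its conditions, and Section \ref{sec:proof} contains the complete proof.

\section{Asymptotic distribution of the generalized edge-count statistic}\label{sec:main}

Let $d_i$ be the degree of node $i$, let $\tilde d_i=d_i-2|G|/N$, and let $V_G=\sum_i\tilde d_i^{\,2}$. Let $N_{sq}$ be the number of squares (four-cycles) in $G$, and write $j\sim i$ if $\{i,j\}\in G$. We assume $V_G>0$, since otherwise $R_\df$ is constant and $S$ is undefined. The \emph{usual limit regime} is $N\to\infty$ with $m/N\to r\in(0,1)$. We keep the labels of \citet{ZC} for the following conditions.

\begin{enumerate}[label=\textbf{C.\arabic*}]
\item\label{C1} $\sum_i d_i^2=o(|G|^{3/2})$ and $N_{sq}=o(|G|^2)$.
\item\label{C2} $\sum_i|\tilde d_i|^3=o(V_G^{3/2})$, \ $\sum_i\tilde d_i^{\,3}=o(V_G|G|^{1/2})$, and $\sum_i\sum_{j,k\sim i,\ j\ne k}\tilde d_j\tilde d_k=o(|G|V_G)$.
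\item\label{C3} $\max_i\tilde d_i^{\,2}=o(V_G)$.
\end{enumerate}

\begin{theorem}\label{th:main}
Suppose that $N_{sq}=o(|G|^2)$ and that \ref{C3} holds. Then, in the usual limit regime and under the permutation null distribution,
\[
(Z_w,Z_\df)\tod N(0,I_2)\qquad\text{and}\qquad S\tod\chi^2_2 .
\]
\end{theorem}

Theorem 1 of \citet{ZC} states that $S\tod\chi_2^2$ under \ref{C1} and \ref{C2}. It is a special case of Theorem \ref{th:main}. Indeed, the condition on $N_{sq}$ is part of \ref{C1}, and the first part of \ref{C2} gives \ref{C3} because $\max_i|\tilde d_i|^3\le\sum_i|\tilde d_i|^3$.

\section{Discussion of the conditions}\label{sec:disc}

Nothing in this section is used to prove Theorem \ref{th:main}.

\subsection{A comparison with the conditions of Zhu and Chen}

Zhu and Chen assume \ref{C1} for the normality of $Z_w$ and \ref{C3} for that of $Z_\df$, and they add \ref{C2} for the joint limit. Theorem \ref{th:main} shows that their two marginal conditions already give the joint limit, and hence the limit of the max-type statistic as well.

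The theorem also covers more graphs. Let $G$ consist of $k$ disjoint stars with $k$ leaves each, and let $k\to\infty$. Then $N_{sq}=0$, $\max_i\tilde d_i^{\,2}\le k^2$ and $V_G/k^3\to1$, so Theorem \ref{th:main} applies. However, $\sum_i d_i^2\ge k^3=|G|^{3/2}$, so \ref{C1} fails.

\subsection{Are the two conditions necessary?}

If no node is adjacent to a positive fraction of all nodes, the two conditions are necessary for the bivariate normal limit. The proof is in Appendix \ref{app}. We make no claim about necessity for the convergence of $S$ alone.

\begin{proposition}\label{pr:nec}
Suppose that $\max_i d_i=o(N)$. If $Z_w\tod N(0,1)$ and $Z_\df\tod N(0,1)$ in the usual limit regime, then $N_{sq}=o(|G|^2)$ and \ref{C3} holds.
\end{proposition}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

Put $p=m/N$, $q=n/N$ and $y_i=(x_i-p)/\sqrt{pq}$. We write $\one$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Frobenius and operator norms. We first find the joint limit of a centered quadratic form and a centered linear form in $y$. We then check that $R_w$ and $R_\df$ are such forms.

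\subsection{Centered quadratic and linear forms}

\begin{lemma}\label{lem}
For each $N$, let $B$ be a symmetric $N\times N$ matrix with zero diagonal and let $b\in\mathbb R^N$. Suppose that
\[
B\one=0,\qquad b^T\one=0,\qquad \|B\|_F=\|b\|=1,\qquad
\varepsilon:=\max\Big\{\|B\|_\op,\ \max_i|b_i|\Big\}\to0 .
\]
Let $Q=y^TBy$ and $L=b^Ty$. In the usual limit regime, $(Q,L)$ converges in distribution, and with all mixed moments, to $(\sqrt2\,\zeta_1,\zeta_2)$, where $\zeta_1,\zeta_2$ are independent standard normal variables.
\end{lemma}

\begin{proof}
A normal law is determined by its moments, so it suffices to prove that the mixed moments converge. Fix $k,\ell\ge0$ with $s=2k+\ell\ge1$, and let $N\ge s$. Then
\[
\E(Q^kL^\ell)=\sum_{\bi\in\{1,\dots,N\}^s}w(\bi)\,\E(y_{i_1}\cdots y_{i_s}),\qquad
w(\bi)=B_{i_1i_2}\cdots B_{i_{2k-1}i_{2k}}\,b_{i_{2k+1}}\cdots b_{i_s}.
\]
Let $\ker\bi$ be the partition of the positions $1,\dots,s$ that groups together the equal entries of $\bi$. By exchangeability, $\E(y_{i_1}\cdots y_{i_s})=\mu_N(\ker\bi)$ for some function $\mu_N$ on partitions. Write $\pi\le\sigma$ if $\pi$ refines $\sigma$. Define numbers $c_N(\pi)$ recursively, starting from the finest partition, by
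\begin{equation}\label{eq:c}
\mu_N(\sigma)=\sum_{\pi\le\sigma}c_N(\pi).
\end{equation}
Substituting \eqref{eq:c} and exchanging the sums gives
\begin{equation}\label{eq:key}
\E(Q^kL^\ell)=\sum_\pi c_N(\pi)\,T(\pi),\qquad T(\pi)=\sum_{\bi:\ \pi\le\ker\bi}w(\bi).
\end{equation}
The number of partitions $\pi$ does not depend on $N$. In $T(\pi)$, each block of $\pi$ carries one index, and these indices run freely over $1,\dots,N$. They need not be distinct.

\medskip\noindent\emph{The coefficients.} Any fixed number of distinct labels $x_i$ converge in law to independent Bernoulli$(r)$ variables. Hence $\mu_N(\sigma)\to\prod_{D\in\sigma}\E\xi^{|D|}$, where $\xi$ is a standardized Bernoulli$(r)$ variable. By induction in \eqref{eq:c}, every $c_N(\pi)$ has a finite limit. This limit is $0$ if $\pi$ has a singleton block, again by induction, since $\E\xi=0$ and every refinement of $\pi$ has a singleton block too. If $\pi$ is a \emph{pairing}, meaning that all its blocks have size two, then each proper refinement has a singleton block, so $\lim c_N(\pi)=\lim\mu_N(\pi)=1$.

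\medskip\noindent\emph{The sums.} There are three cases.

\smallskip
(a) \emph{Some block is a singleton, or contains both positions of one factor $B$.} Then $T(\pi)=0$. For a singleton, sum over its index first and use $B\one=0$ or $b^T\one=0$. In the other case use $B_{ii}=0$.

\smallskip
(b) \emph{Case (a) does not apply, and some block $D$ has $|D|\ge3$.} Now every index occurs in at least two different factors. For $t\ge2$ vectors $f_1,\dots,f_t$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\sum_i|f_1(i)\cdots f_t(i)|\ \le\ \|f_1\|\,\|f_2\|\prod_{a=3}^t\max_i|f_a(i)|\ \le\ \prod_{a=1}^t\|f_a\| .
\end{equation}
Take absolute values in $T(\pi)$ and use \eqref{eq:cs} to sum out, one at a time, the indices of all blocks other than $D$. Each step replaces every factor containing the current index by its Euclidean norm in that index. The factors stay separate, so the step can be repeated. At the end, each factor with no position in $D$ has become $\|B\|_F=1$ or $\|b\|=1$. Each of the other $|D|$ factors has become
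\[
|b_i|\qquad\text{or}\qquad\rho_i:=\Big(\sum_jB_{ij}^2\Big)^{1/2}\le\|B\|_\op,
\]
where $i$ is the index of $D$. Both $(|b_i|)_i$ and $(\rho_i)_i$ are unit vectors with entries at most $\varepsilon$. The first inequality in \eqref{eq:cs} therefore gives $|T(\pi)|\le\varepsilon^{|D|-2}\to0$.

\smallskip
(c) \emph{Case (a) does not apply, and $\pi$ is a pairing.} The pairs link the factors into cycles of $B$'s and chains with a $b$ at each end. So $T(\pi)$ is a product of terms $\tr B^t$ with $t\ge2$ and $b^TB^tb$ with $t\ge0$. These satisfy
\[
\tr B^2=b^Tb=1,\qquad|\tr B^t|\le\varepsilon^{t-2},\qquad|b^TB^tb|\le\varepsilon^t .
\]
Thus $T(\pi)=1$ if all the terms are $\tr B^2$ or $b^Tb$, and $T(\pi)\to0$ otherwise.

\medskip
By \eqref{eq:key}, $\E(Q^kL^\ell)$ converges to the number of pairings all of whose terms are $\tr B^2$ or $b^Tb$. Such a pairing matches the $\ell$ factors $b$ in pairs, matches the $k$ factors $B$ in pairs, and joins the positions of each matched pair of $B$'s in one of two ways. A set of $t$ objects has $\E\zeta_1^t$ perfect matchings. The limit is therefore $2^{k/2}\,\E\zeta_1^k\,\E\zeta_2^\ell$, as required.
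\end{proof}

\subsection{Application to the edge counts}

\noindent\emph{Centering.} Let $N\ge4$, let $A$ be the adjacency matrix of $G$, and let $d=A\one$ be the vector of degrees. Define
\[
u_i=\frac1{N-2}\Big(d_i-\frac{|G|}{N-1}\Big),\qquad
\tilde A_{ij}=A_{ij}-u_i-u_j\quad(i\ne j),\qquad \tilde A_{ii}=0 .
\]
Since $\sum_ju_j=|G|/(N-1)$, row $i$ of $\tilde A$ has sum $d_i-(N-2)u_i-\sum_ju_j=0$. Also $\tilde d^{\,T}\one=0$. Write $\doteq$ for equality up to a nonrandom additive constant. Using $\sum_ix_i=m$, we get
\begin{equation}\label{eq:forms}
\begin{aligned}
R_\df&=d^Tx-|G|\doteq\tilde d^{\,T}x=\sqrt{pq}\;\tilde d^{\,T}y,\\
R_w&=R_1-\frac{m-1}{N-2}R_\df\doteq R_1-(m-1)u^Tx=\frac12\,x^T\tilde Ax=\frac{pq}2\,y^T\tilde Ay .
\end{aligned}
\end{equation}
We shall apply Lemma \ref{lem} with $b=\tilde d/\sqrt{V_G}$ and $B=\tilde A/\|\tilde A\|_F$. Condition \ref{C3} says that $\max_i|b_i|\to0$. It remains to show that $\tilde A\ne0$ for large $N$ and that $\|B\|_\op\to0$.

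\medskip\noindent\emph{The operator norm.} Since $V_G\le\sum_id_i^2\le4|G|^2$, Condition \ref{C3} gives
\begin{equation}\label{eq:maxdeg}
\max_id_i\le 2|G|/N+\max_i|\tilde d_i|=o(|G|).
\end{equation}
Let $\lambda=\|A\|_\op$. A closed walk $i_1,i_2,i_3,i_4,i_1$ in $G$ either goes around a square or has $i_1=i_3$ or $i_2=i_4$. Hence
\[
\lambda^4\le\tr A^4\le8N_{sq}+2\sum_id_i^2\le 8N_{sq}+4|G|\max_id_i=o(|G|^2).
\]
Next, $(N-2)\|u\|\le\|d\|$, because the constant subtracted from $d_i$ in $u_i$ lies between $0$ and the mean degree. As $\|d\|=\|A\one\|\le\lambda\sqrt N$, we obtain
\begin{equation}\label{eq:close}
\|A-\tilde A\|_F\le2\sqrt N\,\|u\|\le\frac{2\sqrt N}{N-2}\,\|d\|\le4\lambda .
\end{equation}
Thus $\|\tilde A\|_\op\le5\lambda$ and $\|\tilde A\|_F\ge\sqrt{2|G|}-4\lambda$. Since $\lambda=o(|G|^{1/2})$, the matrix $B$ is defined for large $N$ and $\|B\|_\op\to0$.

\medskip\noindent\emph{Conclusion.} By Lemma \ref{lem}, the vector $U=(Q/\sqrt2,\,L)^T$ satisfies
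\[
U\tod N(0,I_2),\qquad \E U\to0,\qquad \Var(U)\to I_2 .
\]
By \eqref{eq:forms}, $Z_w$ and $Z_\df$ are the standardized coordinates of $U$, so $(Z_w,Z_\df)\tod N(0,I_2)$. Moreover, $U$ is an invertible affine function of $(R_w,R_\df)$, and so of $R$. Hence $\Var(R)$ is invertible for large $N$, and by Slutsky's theorem
\[
S=(U-\E U)^T\,\Var(U)^{-1}(U-\E U)\tod\chi_2^2 .
\]
This proves Theorem \ref{th:main}. \qed

\appendix
\section{Proof of Proposition \ref{pr:nec}}\label{app}

Up to a constant, $R_\df$ is the total of a simple random sample of size $m$ from $\tilde d_1,\dots,\tilde d_N$. By the theorem of \citet{Haj}, when $m,n\to\infty$ the standardized total tends to $N(0,1)$ if and only if, for every $\tau>0$,
\[
\frac1{V_G}\sum_{i:\ \tilde d_i^{\,2}>\tau\Var(R_\df)}\tilde d_i^{\,2}\to0 .
\]
Here $\Var(R_\df)=mnV_G/\{N(N-1)\}\le V_G$, so this forces \ref{C3}. Hence \eqref{eq:maxdeg} holds.

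Since $\|d\|^2\le2|G|\max_id_i=o(N|G|)$, the middle bound in \eqref{eq:close} gives $\|A-\tilde A\|_F=o(|G|^{1/2})$. Together with \eqref{eq:maxdeg}, this shows that $B$ is defined for large $N$ and that $\max_i\rho_i\to0$. Now follow the proof of Lemma \ref{lem} with $\ell=0$. Case (b) uses only $\max_i\rho_i\to0$, and $|T(\pi)|\le1$ in case (c). So every moment of $Q$ is bounded, and
\[
\E Q=0,\qquad \E Q^2\to2,\qquad \E Q^4=12+48\tr B^4+o(1),
\]
where $48$ counts the pairings that link four factors into one cycle. By assumption $Q\tod N(0,2)$, and boundedness of $\E Q^6$ then gives $\E Q^4\to12$. Therefore $\|B\|_\op^4\le\tr B^4\to0$, and $\lambda\le\|\tilde A\|_\op+\|A-\tilde A\|_F=o(|G|^{1/2})$. Finally, $8N_{sq}\le\tr A^4\le2|G|\lambda^2=o(|G|^2)$. \qed

\end{document}
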